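# Multi-Output Learning via Few Iterations: A Converse Theorem for Spectral Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask which spectral filters can learn a vector-valued function when the number of outputs is unrestricted, and find that the answer is computational. We consider the square loss, kernels bounded in operator norm and targets in a ball of the hypothesis space. Let $N(\varepsilon)$ be the degree needed to approximate the residual of a filter by a polynomial within $\varepsilon$, which is essentially the number of iterations needed to compute it. For every fixed filter, the worst-case root risk on $n$ noiseless examples equals, up to a factor $O(\log n)$, the classical bias plus $\sup_\varepsilon\varepsilon\min\{N(\varepsilon)/n,1\}$. A similar formula holds for each number $d\ge n^8$ of outputs. Consequently, filters with bounded residuals and sup norm $o(\sqrt n)$ are uniformly consistent, with or without noise, if and only if their bias vanishes and $N(\varepsilon)=o(n)$ for every $\varepsilon$. For algorithms that select the filter from the spectral measure of the data, we show that worst-case stability forces the estimator close to a low-dimensional Krylov space on suitably normalized noiseless data.

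## 1 Introduction

In this paper we study the relation between the statistical and the computational properties of spectral regularization for vector-valued functions. In (Baldassarre et al, 2011) the two are treated separately. All admissible filters share one excess risk bound, and iterative filters are preferred because they are cheaper. We show that, when the number of outputs can be large, the two properties are tied together. Our work is aimed in particular at:

- Bounding the stability of a filter by the number of iterations that approximate it, however the filter is actually implemented.
- Proving the converse: an algorithm that is stable, or has small risk, on all multi-output problems is close to an iterative method with few steps. This covers fixed filters and a class of data-dependent ones.
- Determining the worst-case noiseless risk of every fixed filter up to a logarithmic factor, and deriving a necessary and sufficient condition for uniform consistency.

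The link between stability and generalization is classical (Bousquet and Elisseeff, 2002; Poggio et al, 2004). That a small number of gradient steps implies stability is the message of (Hardt et al, 2016). Sharper bounds for noiseless problems are in (Lei and Ying, 2020), and lower bounds for gradient methods are in (Zhang et al, 2023). In (Chen et al, 2018) fast convergence is shown to limit uniform stability, and $k$ steps of Nesterov's method on quadratics are shown to have uniform stability $O(k^2/n)$. We obtain $O(k/n)$, for a mean square notion of stability on noiseless problems, for every $k$-step polynomial method with bounded residual. We know of no earlier result that infers a fast implementation from stability or from generalization.

Risk bounds for spectral methods usually assume that the trace of the kernel is bounded (Caponnetto and De Vito, 2007; Bauer et al, 2007), or that the kernel is a scalar kernel times the identity (Mollenhauer et al, 2022; Meunier et al, 2024). Kernels that are only bounded in operator norm are treated in (Kadri et al, 2016) for Tikhonov regularization and in (Yang and Shi, 2025) for stochastic gradient descent. These works give sufficient conditions, whereas we seek matching bounds for each individual filter. The failure of empirical risk minimization in high-dimensional convex problems (Shalev-Shwartz et al, 2010) is a precedent for our lower bounds.

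Our proofs borrow several ideas. Factorizing divided differences is the standard tool for operator Lipschitz estimates (Aleksandrov and Peller, 2016). Exchangeability is used for ridge regression in (Mourtada and Rosasco, 2022). Tridiagonal matrices as witnesses of polynomial inapproximability, combined with Feynman's clock construction, are used in (Montanaro and Shao, 2024) to prove query lower bounds. The two new ingredients are a Bernstein inequality for leave-one-out perturbations (Theorem 1) and an exact realization of a prescribed tridiagonal matrix inside a random empirical covariance (Lemma 4).

The paper is organized as follows. Sect. 2 fixes the notation, Sect. 3 states the results, Sect. 4 applies them to the usual filters and Sect. 5 concludes. The proofs are in the appendix.

## 2 Spectral Filters, Stability and Iterations: Basic Concepts

Throughout, $n\ge2$, and $c,C$ are positive absolute constants unless stated otherwise.

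### 2.1 Vector-valued Learning

The training set $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\rho$ on $\mathcal X\times\mathbb R^d$, and $\mathcal E(f)=\mathbb E\|y-f(x)\|^2$. Let $\Gamma$ be a measurable matrix-valued kernel with separable reproducing kernel Hilbert space $\mathcal H$. We assume that, in operator norm,
$$\sup_x\|\Gamma(x,x)\|\le1.\tag{1}$$
Let $\Gamma_x:\mathbb R^d\to\mathcal H$ be the adjoint of evaluation at $x$, and set
$$A_x=\Gamma_x\Gamma_x^*,\qquad T=\mathbb EA_x,\qquad \hat T=\frac1n\sum_iA_{x_i},\qquad \hat h=\frac1n\sum_i\Gamma_{x_i}y_i .$$
Then $0\preceq A_x\preceq I$.

We denote by $\mathcal P_d(R,s)$ the class of problems $(\Gamma,\rho)$ with at most $d$ outputs for which $\mathcal E$ has a minimizer $f_{\mathcal H}\in\mathcal H$ with $\|f_{\mathcal H}\|\le R$ and $\mathcal E(f_{\mathcal H})\le s^2$. The value $d=\infty$ stands for the union over all finite $d$. Recall that $\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|T^{1/2}(f-f_{\mathcal H})\|^2$.

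### 2.2 Filters and Their Stability

A *filter* is a bounded Borel function $g:[0,1]\to\mathbb R$. It defines the estimator $f_{\mathbf z}=g(\hat T)\hat h$, and its *residual* is $r(\sigma)=1-\sigma g(\sigma)$. On noiseless data, $f_{\mathcal H}-f_{\mathbf z}=r(\hat T)f_{\mathcal H}$. For a bounded function $h$ we write
$$\beta(h)=\sup_{0\le\sigma\le1}\sqrt\sigma\,|h(\sigma)|,$$
so that $\beta(r)$ is the classical bias.

**Definition 1.** *An adaptive spectral algorithm returns $f_{\mathbf z}=g(\hat T)\hat h$, where the filter $g$ is a measurable function of $n$, of $\frac1n\sum_i\|y_i\|^2$ and of the spectral measure of $\hat h$ with respect to $\hat T$.*

This class contains fixed filters, conjugate gradient, and filters tuned by the discrepancy principle. It does not cover tuning by cross-validation or by criteria involving traces.

Let $\mathbf z'$ be $\mathbf z$ with the first example replaced by an independent copy. The worst-case noiseless *root risk* and *stability* of an algorithm are
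$$\mathcal R_{n,d}=\sup_{\mathcal P_d(1,0)}\big(\mathbb E\,\mathcal E(f_{\mathbf z})\big)^{1/2},\qquad \mathcal S_{n,d}=\sup_{\mathcal P_d(1,0)}\big(\mathbb E\|f_{\mathbf z}(x_1)-f_{\mathbf z'}(x_1)\|^2\big)^{1/2}.$$

### 2.3 Counting Iterations

A $k$-step *iterative method* is a filter whose residual is a polynomial of degree at most $k$. It needs at most $k$ products with the kernel matrix, and its output lies in the Krylov space
$$\mathcal K_k=\operatorname{span}\{\hat h,\hat T\hat h,\dots,\hat T^{k-1}\hat h\}.$$

For a bounded function $h$ on $[0,1]$, let
$$E_k(h)=\min_{\deg p\le k}\|h-p\|_\infty,\qquad N_h(\varepsilon)=\min\{k:E_k(h)\le\varepsilon\},$$
with $\min\emptyset=\infty$. If $\|r-p\|_\infty\le\varepsilon$, then $p+1-p(0)$ is a polynomial residual within $2\varepsilon$ of $r$. Hence $N_r(\varepsilon)$ steps reproduce $f_{\mathbf z}$ within $2\varepsilon\|f_{\mathcal H}\|$ on all noiseless data.

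For $1\le K\le n$ we define
$$\mathsf M_K(h)=\frac1n\sup_{\varepsilon>0}\varepsilon\min\{N_h(\varepsilon),K\}=\frac1n\max_{1\le k\le K}kE_{k-1}(h),$$
$$\mathsf I_K(h)=\frac1n\int_0^\infty\min\{N_h(\varepsilon),K\}\,d\varepsilon=\frac1n\sum_{k=0}^{K-1}E_k(h).$$
These resemble the Sudakov and Dudley functionals, with iterations in place of entropy. A superscript $\circ$ indicates that the approximation is taken on $[0,1/50]$ rather than on $[0,1]$.

The number of outputs enters through
$$K_-=\min\Big\{n,\Big\lfloor\sqrt{n\log d/\log n}\Big\rfloor\Big\},\qquad K_+=\min\Big\{n,\Big\lceil\sqrt{n\log(nd)}\Big\rceil\Big\}.$$
For $d=\infty$ both equal $n$.

## 3 Generalization and the Number of Iterations

### 3.1 From Few Iterations to Stability

The first result rests on a deterministic inequality.

**Theorem 1.** *Let $0\preceq A_i\preceq I$, $i=0,\dots,n$, be operators on a Hilbert space. Let $\bar A$ be their mean, and let $\bar A_i$ be the mean with $A_i$ left out. For every bounded Borel function $h$ and every unit vector $v$,*
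$$\Big(\frac1{n+1}\sum_{i=0}^n\|h(\bar A_i)v-h(\bar A)v\|^2\Big)^{1/2}\le64\,\mathsf I_n(h).\tag{2}$$
*If $h$ is a polynomial of degree $k$, the left side is at most $8k\|h\|_\infty/n$.*

*Consequently, every filter satisfies $\mathcal S_{n,\infty}\le128\,\mathsf I_n(r)$ and, on $\mathcal P_\infty(R,s)$,*
$$\big(\mathbb E\,\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\big)^{1/2}\le R\big(\beta(r)+64\,\mathsf I_n(r)\big)+\frac s{\sqrt n}\big(\beta(g)+64\,\mathsf I_n(g)\big)+\frac{s\|g\|_\infty}n.\tag{3}$$

### 3.2 From Stability to Few Iterations

We can now state the converse, which is our main theorem.

**Theorem 2.** *(i) Consider an adaptive spectral algorithm, and let $\gamma=\min\{\mathcal S_{n,\infty},\mathcal R_{n,\infty}\}$. Take any kernel and any $n$ examples with $y_i=f(x_i)$, $\|f\|^2\le1/2$ and $\|\hat T\|\le1/50$. Then*
$$\operatorname{dist}_{\mathcal H}(f_{\mathbf z},\mathcal K_k)\le\frac{50\,n\gamma}k,\qquad1\le k\le n.$$

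*(ii) For a fixed filter and $n^8\le d\le\infty$,*
$$\min\{\mathcal S_{n,d},\mathcal R_{n,d}\}\ge\frac1{25}\,\mathsf M^\circ_{K_-}(r).$$

We add three comments.

First, Theorems 1 and 2 together give, for every fixed filter,
$$\frac1{25}\sup_{\varepsilon>0}\varepsilon\min\Big\{\frac{N^\circ_r(\varepsilon)}n,1\Big\}\ \le\ \mathcal S_{n,\infty}\ \le\ 128\int_0^\infty\min\Big\{\frac{N_r(\varepsilon)}n,1\Big\}\,d\varepsilon .$$
Both sides depend only on the cost of approximating the filter. The two intervals of approximation differ by a constant rescaling of the kernel.

Second, the hypothesis in (i) concerns averages over random samples, while the conclusion holds for every normalized noiseless data set.

Third, for an adaptive algorithm (i) locates the output near $\mathcal K_k$. It does not assert that the coefficients can be found in $k$ steps. For a fixed filter they can be chosen in advance.

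### 3.3 The Risk of an Arbitrary Filter

**Theorem 3.** *For every fixed filter and $n^8\le d\le\infty$,*
$$c\,\big(\beta(r)+\mathsf M_{K_-}(r)\big)\ \le\ \mathcal R_{n,d}\ \le\ C\,\big(\beta(r)+\mathsf I_{K_+}(r)\big).\tag{4}$$
*The two sides differ by a factor at most $C\log n$. The upper bound holds for all $d\ge1$.*

No admissibility, monotonicity or continuity is assumed. With $d$ outputs, only the first $\sqrt{n\log d}$ or so iterations matter. Without a bound on $d$, the first $n$ matter. The logarithmic gap disappears in the following characterization.

**Theorem 4.** *Let $g_n$ be fixed filters with residuals $r_n$, such that $\sup_n\|r_n\|_\infty<\infty$ and $\|g_n\|_\infty=o(\sqrt n)$. If $g_n$ is used on $n$ examples, the following are equivalent.*

*(a) For all $R,s$, the expected excess risk tends to zero uniformly on $\mathcal P_\infty(R,s)$.*

*(b) $\mathcal R_{n,\infty}\to0$.*

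*(c) $\beta(r_n)\to0$, and $N_{r_n}(\varepsilon)=o(n)$ for every $\varepsilon>0$.*

Consider filters that are admissible in the sense of (Baldassarre et al, 2011), with qualification at least $1/2$, $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$. They satisfy the hypotheses of Theorem 4, and $\beta(r_n)\to0$. Such filters are therefore uniformly consistent exactly when they can be approximated, to any fixed accuracy, in $o(n)$ iterations.

## 4 Examples of Spectral Algorithms

We illustrate the results on the filters of (Baldassarre et al, 2011). In this section the constants may depend on the family of filters.

**Tikhonov, iterated Tikhonov and L2 boosting.** The residuals are $(\lambda/(\sigma+\lambda))^j$, with $j$ fixed, and $(1-\sigma)^t$, with $\lambda=1/t$. Let $\lambda\le1$ and $\sigma=\sin^2(\theta/2)$. In the strip $|\operatorname{Im}\theta|\le\sqrt\lambda$ we have $\operatorname{Re}\sigma\ge-\lambda/2$ and $|1-\sigma|\le e^\lambda$, so $r$ and $\lambda g$ are bounded there by a constant. Cauchy's estimate and Jackson's theorem give
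$$E_k(r)+\lambda E_k(g)\le C\min\Big\{1,\frac1{\lambda(k+1)^2}\Big\}.$$
Hence $\mathsf I_n(r)+\lambda\mathsf I_n(g)\le C/(n\sqrt\lambda)$. Moreover $\beta(r)\le C\sqrt\lambda$ and $\beta(g)\le C/\sqrt\lambda$.

**The $\nu$-method.** After $t$ steps, with $\nu\ge1/2$, the residual has degree $t$, $\|r\|_\infty\le1$ and $\beta(r)\le C/t$ (Engl et al, 1996). Markov's inequality gives $\|g\|_\infty\le2t^2$. The same bounds on $\mathsf I_n$ and $\beta$ follow with $\lambda=t^{-2}$.

For all these methods and $1/n\le\lambda\le1$, Theorem 1 gives
$$\mathcal S_{n,\infty}\le\frac C{n\sqrt\lambda},\qquad \mathbb E\,\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le C\Big(R^2\lambda+\frac{s^2}{\lambda n}\Big).$$
They attain the rate $n^{-1/2}$ for any number of outputs. The stability bound for $t$ steps of L2 boosting is $O(\sqrt t/n)$, because about $\sqrt t$ steps of another method approximate it.

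**Truncated singular value decomposition.** Here $r$ is the indicator of $[0,\lambda)$, so $N_r(\varepsilon)=\infty$ for $\varepsilon<1/2$. For every fixed threshold $\lambda\in(0,1]$ and $d\ge n^8$, Theorem 3 gives
$$\mathcal R_{n,d}^2\ge c\min\Big\{1,\frac{\log d}{n\log n}\Big\}.$$

**Remark 1.** *Theorem 1 of (Baldassarre et al, 2011) covers this last filter, and is stated under an operator norm bound with constants free of $d$. It cannot hold in that form. The noiseless risk of the filter is at most $1$, so that statement would give $\mathcal R_{n,\infty}^2\le\eta+o(1)$ for every fixed confidence parameter $\eta$. The concentration lemma used there comes from (Caponnetto and De Vito, 2007), where the trace of $\Gamma(x,x)$ is bounded. Our lower bound does not apply under a trace bound independent of $d$.*

**Remark 2.** *If each example carries only one randomly chosen output, as in a form of multi-task learning, the problem is a scalar one on $\mathcal X\times\{1,\dots,d\}$. The upper bound in (4) then applies with $d=1$. The dependence on the number of outputs thus comes from observing them at the same inputs.*

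## 5 Conclusion

In this paper we showed that, in the worst case over multi-output problems, the noiseless stability and risk of a fixed spectral filter are governed by the number of iterations needed to approximate it, together with the bias in the case of the risk. Under the boundedness conditions of Theorem 4, this yields an exact criterion for uniform consistency.

The lower bounds use kernels built for the purpose, and the upper bound in (4) shows that a filter with bounded residual and small bias can have constant noiseless risk only with exponentially many outputs. We have not closed the logarithmic gap in (4), nor proved a lower bound for the noise terms in (3). It also remains to characterize the adaptive algorithms that generalize.

## Appendix: Proofs

We first collect some facts on polynomial approximation, then construct the hard problems, and finally prove the theorems.

### Appendix A: Polynomial Approximation

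Write $\tilde h(\theta)=h(\sin^2(\theta/2))$. This map identifies polynomials of degree $k$ with even trigonometric polynomials of degree $k$. We use the following classical facts (DeVore and Lorentz, 1993), in which $p$ has degree $k$.

- Bernstein's and Markov's inequalities: $\|\tilde p'\|_\infty\le k\|p\|_\infty$ and $\|p'\|_\infty\le2k^2\|p\|_\infty$.
- Chebyshev's growth bound: $\sup_{[0,1]}|p|\le(4/a)^k\sup_{[0,a]}|p|$ for $0<a\le1$.
- Jackson's theorem: $E_k(h)\le C\|\tilde h''\|_\infty/(k+1)^2$.
- Jackson's kernel: for each $K\ge1$ there is an even trigonometric polynomial $\kappa\ge0$ of degree at most $K$, with $\int_{-\pi}^\pi\kappa=1$ and $\int_{-\pi}^\pi|t|\kappa(t)\,dt\le C/K$.

**Lemma 1.** *Let $[\,\cdot\,]$ be a seminorm on bounded Borel functions such that $[h]\le2\|h\|_\infty$, and $[p]\le8k\|p\|_\infty/K$ whenever $\deg p\le k$. Then $[h]\le\frac{64}K\sum_{k<K}E_k(h)$.*

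*Proof.* Let $2^t\le K<2^{t+1}$. Let $p_j$ be a best approximation to $h$ of degree $2^j-1$, with error $\varepsilon_j$. Since $[p_0]=0$,
$$[h]\le\sum_{j=1}^t[p_j-p_{j-1}]+[h-p_t]\le\sum_{j=1}^t\frac{16\cdot2^j}K\varepsilon_{j-1}+2\varepsilon_t\le\frac{32}K\sum_{j=0}^t2^j\varepsilon_j .$$
Now $\varepsilon_0=E_0(h)$, and $2^j\varepsilon_j\le2\sum_{2^{j-1}\le k<2^j}E_k(h)$ for $j\ge1$. □

The next lemma is the classical duality of uniform approximation.

**Lemma 2.** *If $0\le e<E^\circ_{k-1}(h)$, there is a probability measure $\mu$ on $k+1$ points of $[0,1/50]$ such that the $L^2(\mu)$ distance from $h$ to the polynomials of degree less than $k$ exceeds $e$.*

*Proof.* Consider the sets $\{p:\deg p<k,\ |p(\sigma)-h(\sigma)|\le e\}$ for $\sigma\in[0,1/50]$. They are closed convex subsets of a $k$-dimensional space, and their intersection is empty. Any $k$ of them with distinct $\sigma$ have compact intersection. By compactness and Helly's theorem, there are points $\sigma_0,\dots,\sigma_k$ whose sets already have empty intersection.

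The weights $c_i=\prod_{l\ne i}(\sigma_i-\sigma_l)^{-1}$ annihilate the polynomials of degree less than $k$. Let $\mu(\sigma_i)$ be proportional to $|c_i|$. Then $\psi(\sigma_i)=\operatorname{sign}c_i$ is a unit vector spanning the orthogonal complement of these polynomials in $L^2(\mu)$. On the support of $\mu$ we can write $h=p+a\psi$ with $\deg p<k$. The choice of the points forces $|a|>e$, and $|a|$ is the distance in question. □

**Lemma 3.** *For $1\le K\le n$, we have $\mathsf M_K(h)\le C(\mathsf M_K^\circ(h)+\beta(h))$.*

*Proof.* Put $a=1/50$, $H=\|h\|_\infty$ and $\beta=\beta(h)$. On $[a/2,1]$ we have $|h|\le10\beta$. Therefore
$$H\le2E_0^\circ(h)+10\beta\le2n\mathsf M_K^\circ(h)+10\beta.\tag{5}$$

Fix an integer $b$ with $\exp(-ba^2/8)\le1/400$. For $k\ge1$, let $\chi(\sigma)$ be the probability that a binomial variable with parameters $(bk,\sigma)$ is at most $3abk/4$. This is a polynomial of degree at most $bk$, with values in $[0,1]$ on $[0,1]$. By Hoeffding's inequality, $1-\chi\le400^{-k}$ on $[0,a/2]$ and $\chi\le400^{-k}$ on $[a,1]$.

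Let $p$ attain $E^\circ_{k-1}(h)$. Then $|p|\le2H\cdot200^{k-1}$ on $[0,1]$. We bound $|h-\chi p|$ by $\chi|h-p|+(1-\chi)|h|$ on $[0,a]$, and by $|h|+\chi|p|$ on $[a,1]$. This gives
$$E_{(b+1)k-1}(h)\le E^\circ_{k-1}(h)+10\beta+2^{-k}H .$$

Now let $1\le l\le K$. If $l\le b$, then $lE_{l-1}(h)\le bH$. Otherwise take $k=\lfloor l/(b+1)\rfloor$, so that $l\le2(b+1)k$ and
$$lE_{l-1}(h)\le2(b+1)\big(kE^\circ_{k-1}(h)+H\big)+10l\beta .$$
Dividing by $n$ and using (5) completes the proof. □

### Appendix B: Planting a Tridiagonal Matrix

We build a kernel for which successive Lanczos vectors record more and more of the training inputs. After $k$ steps they can distinguish training points from new points, with amplitude of order $k/n$. The filter is arbitrary and may be discontinuous, so the construction has to be exact.

**Lemma 4.** *Let $1\le k\le n$, $q=\max\{1,\lfloor k^2/(9n)\rfloor\}$ and $\mathcal X=\{1,\dots,2n^2\}$. Let $J$ be a tridiagonal matrix indexed by $0,\dots,m$, with $0\preceq J\preceq I/50$. There exist:*

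- *a Euclidean space $\mathcal G$ and a unit vector $f_*\in\mathcal G$;*
- *contractions $B_x:\mathcal G\to\mathbb R^d$ for $x\in\mathcal X$, with $d\le2(m+1)(2n^2+1)^q$;*
- *an orthogonal projection $\Pi$ of $\mathbb R^d$;*
- *for each $n$-element set $S\subset\mathcal X$, an isometry $V_S:\mathbb R^{m+1}\to\mathcal G$ with $V_Se_0=f_*$;*

*such that*
$$\Big(\frac1n\sum_{x\in S}B_x^*B_x\Big)V_S=V_SJ\tag{6}$$
*and, for all $w\in\mathbb R^{m+1}$,*
$$\Pi B_xV_Sw=0\quad(x\in S),\qquad\|\Pi B_xV_Sw\|\ge\frac k{17n}\Big(\sum_{l\ge k}w_l^2\Big)^{1/2}\quad(x\notin S).\tag{7}$$

*Proof.* Note that $q\le n/2$.

*Step 1: subsets.* Let $\mathcal F$ have an orthonormal basis $u_I$ indexed by the sets $I\subset\mathcal X$ with $|I|\le q$. Its dimension is at most $(2n^2+1)^q$. For $S\subset\mathcal X$ define the orthonormal vectors (known as Dicke states)
$$D_j(S)=\binom{|S|}j^{-1/2}\sum_{I\subset S,\ |I|=j}u_I .$$
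Define operators $U_{j,x}$, for $0\le j\le q$, and $W_{j,x}$, for $0\le j<q$, by
$$U_{j,x}u_I=\sqrt{\tfrac n{n-j}}\;u_I\quad\text{if }|I|=j,\ x\notin I,$$
$$W_{j,x}u_I=\sqrt{\tfrac n{j+1}}\;u_{I\setminus x}\quad\text{if }|I|=j+1,\ x\in I,$$
and by zero on all other basis vectors. Thus $\|U_{j,x}\|^2\le2$ and $\|W_{j,x}\|^2=n/(j+1)$.

Let $|S|=n$. Since $\binom{n-1}j=\frac{n-j}n\binom nj=\frac{j+1}n\binom n{j+1}$, for $x\in S$ we have
$$U_{j,x}D_j(S)=W_{j,x}D_{j+1}(S)=D_j(S\setminus x).\tag{8}$$
A $j$-subset of $S$ omits $n-j$ of its points, and a $(j+1)$-subset contains $j+1$ of them. Counting these gives
$$\frac1n\sum_{x\in S}U_{j,x}^*D_j(S\setminus x)=D_j(S),\qquad\frac1n\sum_{x\in S}W_{j,x}^*D_j(S\setminus x)=D_{j+1}(S).\tag{9}$$

*Step 2: a path.* For $0\le j<q$ and $0\le\tau\le\pi/2$, let
$$v(j,\tau;S)=\cos\tau\,D_j(S)+\sin\tau\,D_{j+1}(S).$$
We identify $(j,\pi/2)$ with $(j+1,0)$, since they give the same vector. A *move* goes from $(j,\tau')$ to $(j,\tau)$, where
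$$0\le\tau-\tau'\le\frac\pi2\sqrt{\frac{j+1}n}.$$

We claim that $k$ moves lead from $(0,0)$ to a point $(q-1,\tau_*)$ with
$$\frac14\sqrt{\frac qn}\,\sin2\tau_*\ge\frac k{17n}.\tag{10}$$

- If $k\ge3\sqrt n$, take $\tau_*=\pi/4$. The number of moves needed is at most $\sum_{i=1}^q\lceil\sqrt{n/i}\,\rceil\le3\sqrt{nq}\le k$, and (10) follows from $q\ge k^2/(18n)$.
- If $k<3\sqrt n$, then $q=1$. Take $k$ equal moves to $\tau_*=k/(4\sqrt n)<\pi/4$. Then (10) follows from $\sin2\tau_*\ge4\tau_*/\pi$.

Let $v_l(S)$ be the unit vector reached after $l$ moves, and put $v_l=v_k$ for $l>k$. The vector $v_0(S)=u_\emptyset$ does not depend on $S$.

*Step 3: operators for one move.* Let $F_x=\sum_{j=0}^qU_{j,x}$. The summands act on orthogonal subspaces, so $\|F_x\|\le\sqrt2$. By (8) and (9), for $x\in S$,
$$F_xv_l(S)=v_l(S\setminus x),\qquad\frac1n\sum_{x\in S}F_x^*v_l(S\setminus x)=v_l(S).\tag{11}$$
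We next define $G_{l,x}$ so that
$$G_{l,x}v_{l+1}(S)=v_l(S\setminus x),\qquad\frac1n\sum_{x\in S}G_{l,x}^*v_l(S\setminus x)=v_{l+1}(S).\tag{12}$$
If $v_{l+1}=v_l$, take $G_{l,x}=F_x$. For a move from $(j,\tau')$ to $(j,\tau)$ with $\tau'<\tau$, take
$$G_{l,x}=a_1U_{j,x}+a_2W_{j,x}+a_3U_{j+1,x},$$
$$a_1=\frac{\cos\tau}{\cos\tau'},\qquad a_2=\frac{\sin^2\tau-\sin^2\tau'}{\sin\tau\cos\tau'},\qquad a_3=\frac{\sin\tau'}{\sin\tau}.$$
By (8) and (9), the identities (12) reduce to
$$a_1\cos\tau+a_2\sin\tau=\cos\tau',\qquad a_3\sin\tau=\sin\tau',$$
$$a_1\cos\tau'=\cos\tau,\qquad a_2\cos\tau'+a_3\sin\tau'=\sin\tau,$$
and these hold by substitution.

Moreover $a_1,a_3\in[0,1]$, and $a_2=(1+a_1a_3)\sin(\tau-\tau')\le\pi\sqrt{(j+1)/n}$. Hence $\|G_{l,x}\|\le\sqrt2+\pi$.

*Step 4: the chain.* Write $J=L^\top L$ with $L$ upper bidiagonal. This is the Cholesky factorization, or a limit point of those of $J+\delta I$ if $J$ is singular. The entries of $L$ are at most $1/\sqrt{50}$ in absolute value.

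Let $\mathcal G=\mathcal F^{m+1}$, $f_*=(u_\emptyset,0,\dots,0)$ and $V_Sw=(w_lv_l(S))_{l=0}^m$. Define $C_x:\mathcal G\to\mathcal G$ by
$$(C_x\phi)_l=L_{ll}F_x\phi_l+L_{l,l+1}G_{l,x}\phi_{l+1},$$
where the second term is absent for $l=m$. Then $\|C_x\|^2\le(2\sqrt2+\pi)^2/50<3/4$. By (11) and (12),
$$C_xV_S=V_{S\setminus x}L\quad(x\in S),\qquad\frac1n\sum_{x\in S}C_x^*V_{S\setminus x}=V_SL^\top .$$
Thus (6) holds with $C_x$ in place of $B_x$.

*Step 5: detecting new points.* Let
$$Z_x=\frac12\sqrt{\frac qn}\,\big(\sin\tau_*\,U_{q-1,x}-\cos\tau_*\,W_{q-1,x}\big).$$
The two terms have orthogonal initial spaces, so
$$\|Z_x\|^2\le\frac q{4n}\Big(2\sin^2\tau_*+\frac nq\cos^2\tau_*\Big)\le\frac14 .$$
If $x\in S$, then $Z_xv_k(S)=0$ by (8). If $x\notin S$, then $W_{q-1,x}D_q(S)=0$ and $\|U_{q-1,x}D_{q-1}(S)\|\ge1$, so $\|Z_xv_k(S)\|\ge k/(17n)$ by (10).

Finally, set
$$B_x\phi=\big(C_x\phi,\ (Z_x\phi_l)_{k\le l\le m}\big),$$
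and let $\Pi$ be the projection onto the second group of coordinates. Then $\|B_x\|\le1$, the bound on $d$ holds, and so does (7). The second group vanishes on the range of $V_S$ when $x\in S$, so (6) follows from Step 4. □

### Appendix C: Proofs of the Theorems

**Proof of Theorem 1.** Let $p$ have degree $k\ge1$, with $\|p\|_\infty\le1$. Let $\varphi_j$ be the polynomials with $\tilde\varphi_0=1$ and $\tilde\varphi_j(\theta)=\sqrt2\cos j\theta$. They are orthonormal when $\theta$ is uniform on $[0,\pi]$. Expand
$$\frac{p(\sigma')-p(\sigma)}{\sigma'-\sigma}=\sum_{j<k}\varphi_j(\sigma')c_j(\sigma),$$
where the $c_j$ are polynomials. Multiply by $\sigma'-\sigma$, and replace each monomial $\sigma'^a\sigma^b$ by $\bar A_i^a\bar A^b$. Since $\bar A_i-\bar A=(\bar A-A_i)/n$, we obtain
$$p(\bar A_i)-p(\bar A)=\frac1n\sum_{j<k}\varphi_j(\bar A_i)(\bar A-A_i)c_j(\bar A).$$

Because $\sum_{j<k}\varphi_j^2\le2k$, we have $\|\sum_j\varphi_j(\bar A_i)u_j\|^2\le2k\sum_j\|u_j\|^2$ for all vectors $u_j$. Because $A_i^2\preceq A_i$,
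$$\frac1{n+1}\sum_i(\bar A-A_i)^2\preceq\bar A(I-\bar A).$$
The square of the left side of (2) is therefore at most
$$\frac{2k}{n^2}\,\sup_\sigma\ \sigma(1-\sigma)\sum_jc_j(\sigma)^2.\tag{13}$$

For $\sigma=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, Parseval's identity gives
$$\sigma(1-\sigma)\sum_jc_j(\sigma)^2=\frac1\pi\int_0^\pi\big(\tilde p(\theta')-\tilde p(\theta)\big)^2\frac{\sin^2\theta}{(\cos\theta-\cos\theta')^2}\,d\theta'.$$
We have $\sin\theta\le\sin\theta+\sin\theta'\le2\sin\frac{\theta+\theta'}2$, and so
$$\frac{\sin\theta}{|\cos\theta-\cos\theta'|}\le\frac1{|\sin\frac{\theta-\theta'}2|}\le\frac\pi{|\theta-\theta'|}.$$
By Bernstein's inequality, $|\tilde p(\theta')-\tilde p(\theta)|\le\min\{k|\theta-\theta'|,2\}$. The supremum in (13) is thus at most
$$\pi\int_{\mathbb R}\min\{k^2,4/t^2\}\,dt=8\pi k .$$
Since $16\pi<64$, the claim for polynomials follows. The left side of (2) is a seminorm in $h$, bounded by $2\|h\|_\infty$, so Lemma 1 with $K=n$ proves (2).

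Now draw $n+1$ examples, indexed by $0,\dots,n$, and let $A_i=A_{x_i}$. Let $f_i$ be the estimator trained without example $i$. On noiseless data,
$$f_0-f_1=\big(r(\bar A_1)-r(\bar A_0)\big)f_{\mathcal H}.$$
The stability bound follows from (2), exchangeability, the triangle inequality and (1).

We turn to (3). For any vector $u$, the average of $\|A_i^{1/2}u\|^2$ over $i$ equals $\|\bar A^{1/2}u\|^2$. Hence (2) gives, for every $v$,
$$\Big(\frac1{n+1}\sum_i\|A_i^{1/2}h(\bar A_i)v\|^2\Big)^{1/2}\le\big(\beta(h)+64\,\mathsf I_n(h)\big)\|v\|.\tag{14}$$
This inequality is deterministic, so $v$ may depend on the sample.

Let $\xi_i=\Gamma_{x_i}(y_i-f_{\mathcal H}(x_i))$, and let $\bar\xi$ be the mean of $\xi_0,\dots,\xi_n$. Optimality of $f_{\mathcal H}$ gives $\mathbb E\xi_i=0$. Since $\mathbb E\|\xi_i\|^2\le s^2$, we get $\mathbb E\|\bar\xi\|^2\le s^2/n$ and $\mathbb E\|\bar\xi-\xi_i\|^2\le s^2$. Furthermore,
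$$f_i-f_{\mathcal H}=-r(\bar A_i)f_{\mathcal H}+g(\bar A_i)\bar\xi+\frac1ng(\bar A_i)(\bar\xi-\xi_i).$$
The expected excess risk equals $\mathbb E\frac1{n+1}\sum_i\|A_i^{1/2}(f_i-f_{\mathcal H})\|^2$. We apply (14) to the first two terms and bound the third directly. Minkowski's inequality then gives (3). □

**Proof of Theorem 2.** Let $\mu$ be a probability measure on $m+1$ points of $[0,1/50]$. Let $J$ be the matrix of multiplication by $\sigma$ in the orthonormal polynomial basis $\pi_0=1,\pi_1,\dots,\pi_m$ of $L^2(\mu)$. Then $J$ is tridiagonal, $0\preceq J\preceq I/50$, and the spectral measure of $e_0$ is $\mu$.

Apply Lemma 4, and consider the problem with uniform inputs on $\mathcal X$ and
$$\Gamma(x,x')=B_xB_{x'}^*,\qquad y=B_xf_*.$$
The map $\phi\mapsto(x\mapsto B_x\phi)$ is a partial isometry from $\mathcal G$ onto $\mathcal H$. It intertwines $B_x^*B_x$ with $A_x$, and it is isometric on the span of the ranges of the $B_x^*$. So the problem belongs to $\mathcal P_d(1,0)$, and we may compute in $\mathcal G$.

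Suppose the training inputs are distinct and form the set $S$. By (6), $\hat h=V_SJe_0$ has spectral measure $\sigma^2\mu(d\sigma)$, and $\frac1n\sum_i\|y_i\|^2=\int\sigma\,d\mu$. The algorithm therefore selects the same filter for every such sample. If $r$ is its residual, the error of the estimator is $V_Sw$, where $w=r(J)e_0$. Since $w_l=\langle r,\pi_l\rangle_\mu$,
$$\Delta:=\Big(\sum_{l\ge k}w_l^2\Big)^{1/2}=\min_{\deg p<k}\|r-p\|_{L^2(\mu)}.$$

The $n+1$ inputs of $\mathbf z$ and $\mathbf z'$ are distinct with probability at least $1-\frac{n+1}{4n}\ge\frac12$. On this event, (7) gives
$$\Pi(f_{\mathcal H}-f_{\mathbf z})(x_1)=0,\qquad\|\Pi(f_{\mathcal H}-f_{\mathbf z'})(x_1)\|\ge\frac{k\Delta}{17n}.$$
Since $x_1$ is independent of $\mathbf z'$ and $17\sqrt2<25$, we conclude that
$$\min\{\mathcal S_{n,d},\mathcal R_{n,d}\}\ge\frac{k\Delta}{25n}\qquad\text{whenever }d\ge2(m+1)(2n^2+1)^q.\tag{15}$$

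*(i)* Let $\mu_f$ be the spectral measure of $f$ with respect to the given operator $\hat T$. It is finitely supported because $\hat T$ has finite rank. Take
$$\mu=\mu_f+(1-\|f\|^2)\delta_0 .$$
Adding mass at zero changes neither $\sigma^2\mu(d\sigma)$ nor $\int\sigma\,d\mu$. The filter selected on the planted problem is therefore the one selected on the given data. By (15), $\Delta\le25n\gamma/k$.

Let $p$ attain $\Delta$. Since $r(0)=1$ and $\mu(\{0\})\ge1/2$, we have $|1-p(0)|\le\sqrt2\,\Delta$. Put $p_1=p+1-p(0)$. Then $1-p_1$ vanishes at zero, so $(1-p_1)(\hat T)f\in\mathcal K_k$. Its distance from $f_{\mathbf z}=(1-r)(\hat T)f$ is
$$\|r-p_1\|_{L^2(\mu_f)}\le\Delta+\sqrt2\,\Delta\|f\|\le2\Delta .$$

*(ii)* Let $1\le k\le K_-$, and take $\mu$ from Lemma 2, so that $m=k$. We have $q\le\max\{1,\log d/(9\log n)\}$ and $d\ge n^8$. Hence
$$2(k+1)(2n^2+1)^q\le n^{4(q+1)}\le n^{8q}\le d .$$
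Thus (15) applies, with $\Delta$ arbitrarily close to $E^\circ_{k-1}(r)$. Taking the maximum over $k$ proves the claim. □

For Theorem 3 we need one more estimate. Fix a problem in $\mathcal P_d(1,0)$, and consider the seminorm
$$\Phi(h)=\big(\mathbb E\|T^{1/2}h(\hat T)f_{\mathcal H}\|^2\big)^{1/2}.$$
By (14) and exchangeability,
$$\Phi(h)\le\beta(h)+64\,\mathsf I_n(h).\tag{16}$$

**Lemma 5.** *For finite $d$, we have $\Phi(h)\le C\big(\beta(h)+\|h\|_\infty\sqrt{\log(nd)/n}\big)$.*

*Proof.* We use (Tropp, 2012, Theorem 1.2). If $Y_i$ are fixed self-adjoint $D\times D$ matrices with $\|\sum_iY_i^2\|\le v$, and $\epsilon_i$ are independent random signs, then
$$\mathrm P\Big[\lambda_{\max}\Big(\sum_i\epsilon_iY_i\Big)\ge t\Big]\le De^{-t^2/(2v)}.$$

Let $\hat T'$ come from an independent sample $x_1',\dots,x_n'$. Put $\delta=48\log(nd)/n$ and $Q=\hat T+\hat T'+\delta I$. Conditionally on the unordered pairs $\{x_i,x_i'\}$, the operator $Q^{-1/2}(\hat T'-\hat T)Q^{-1/2}$ has the law of $\sum_i\epsilon_iY_i$, where
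$$Y_i=\frac1nQ^{-1/2}(A_{x_i'}-A_{x_i})Q^{-1/2}.$$
These operators act on a space of dimension at most $2nd$.

From $(X-X')^2\preceq2X^2+2X'^2$ and $\|Q^{-1/2}A_xQ^{-1/2}\|\le1/\delta$, we get $\sum_iY_i^2\preceq\frac2{n\delta}I$. Taking $t=1/2$, we find that $\hat T'\preceq3\hat T+\delta I$ except with probability at most $2nd\,e^{-n\delta/16}\le1/n$. With $u=h(\hat T)f_{\mathcal H}$, it follows that
$$\Phi(h)^2=\mathbb E\langle u,\hat T'u\rangle\le3\beta(h)^2+(\delta+1/n)\|h\|_\infty^2 .\qquad\square$$

**Proof of Theorem 3.** Take a single input, the scalar kernel $\Gamma=\sigma$ and a target of norm one. The risk is $\sigma r(\sigma)^2$, so $\mathcal R_{n,d}\ge\beta(r)$. Together with Theorem 2(ii) and Lemma 3, this proves the lower bound.

For the upper bound put $K=K_+$. If $K=n$, it is (16). Otherwise $K^2\ge n\log(nd)$. Let
$$\omega=\sup_{|\theta-\theta'|\le1/K}|\tilde r(\theta)-\tilde r(\theta')|.$$
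Bernstein's inequality and Lemma 1 give $\omega\le64(n/K)\,\mathsf I_K(r)$.

Define a polynomial $p$ of degree at most $K$ by $\tilde p=\kappa*\tilde r$, where $\kappa$ is Jackson's kernel. Convolution with $\kappa$ increases neither degrees nor sup norms, so $\mathsf I_n(p)\le\mathsf I_K(r)$. The moment bound on $\kappa$, and the fact that $|\sin(\theta/2)|$ is Lipschitz, give
$$\|r-p\|_\infty\le C\omega,\qquad\beta(p)\le\beta(r)+C\|r\|_\infty/K .$$

On $[1/K,\pi]$ we have $|\tilde r|\le\pi K\beta(r)$. Hence $\|r\|_\infty\le\pi K\beta(r)+\omega$. Since $K^2\ge n\log2$, it follows that $\beta(p)\le C(\beta(r)+\mathsf I_K(r))$.

We now apply (16) to $p$ and Lemma 5 to $r-p$. As $\sqrt{\log(nd)/n}\le K/n$,
$$\Phi(r)\le C\Big(\beta(r)+\beta(p)+\mathsf I_K(r)+\frac Kn\,\omega\Big)\le C\big(\beta(r)+\mathsf I_K(r)\big).$$

It remains to compare the two sides of (4). For every $k\ge1$ we have $E_{k-1}(r)\le n\mathsf M_{K_-}(r)/\min\{k,K_-\}$. Therefore
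$$\mathsf I_{K_+}(r)\le\big(1+\log n+K_+/K_-\big)\,\mathsf M_{K_-}(r),$$
and $K_+/K_-\le C\sqrt{\log n}$ when $d\ge n^8$. □

**Proof of Theorem 4.** Clearly (a) implies (b).

If (b) holds, the lower bound in (4) with $d=\infty$ gives $\beta(r_n)\to0$ and $\varepsilon\min\{N_{r_n}(\varepsilon)/n,1\}\to0$ for every $\varepsilon>0$. This is (c).

Assume (c). The function $\min\{N_{r_n}(\varepsilon)/n,1\}$ tends to zero for each $\varepsilon>0$, and it vanishes for $\varepsilon\ge\sup_n\|r_n\|_\infty$. By dominated convergence, $\mathsf I_n(r_n)\to0$. The last two terms of (3) sum to at most $66\,s\|g_n\|_\infty/\sqrt n$, which also tends to zero. Hence (a) holds. □
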